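# One Equilibrium or a Continuum: The Limits of Uniqueness in Efficient Mechanisms for Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when a mechanism for joint flow control and multipath routing can have a unique pure Nash equilibrium (NE). We consider all mechanisms, with arbitrary message spaces, that always respect the link capacities and strongly implement the welfare-maximizing rates for all increasing, differentiable, strictly concave valuations. At each valuation profile, the set of competitive route prices decides the matter. If this set is a Cartesian product across agents, some such mechanism has exactly one NE there. Otherwise, every such mechanism has at least a continuum of equilibrium message profiles. The second case covers an open set of valuations whenever some agent can fill a shared link by herself. We then construct one continuous mechanism, with zero payments at equilibrium, whose NE is unique wherever that of any such mechanism can be, provided that each agent has one route or the capacities are generic. An example shows that this proviso cannot be dropped. Finally, unless the agents' feasible demands never conflict, no such mechanism induces an exact potential game for all valuations.**

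***Index Terms*—Competitive prices, lower bounds, mechanism design, network resource allocation, uniqueness of equilibrium.**

## I. Introduction

A network manager who does not know how users value bandwidth must let them communicate, and must expect them to do so strategically. The rules he announces define a game, and he wants every equilibrium of that game to allocate the bandwidth efficiently. He would also like the equilibrium to be unique. The agents then have nothing to coordinate on. Moreover, several standard guarantees of learning, such as contraction of best responses, can hold only in games with a unique equilibrium.

Farhadi, Golestani, and Teneketzis [1] proposed the dynamically stable surrogate optimization (DSSO) mechanism for this problem. We use their labels for the design goals:

- (P1) existence of a NE;
- (P2) efficiency of every NE, or strong implementation;
- (P3) budget balance at equilibrium;
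- (P4) individual rationality;
- (P5) convergence of a tatonnement process to a NE;
- (S1) uniqueness of the NE;
- (S2) feasibility of the allocation at every message profile.

Their statement of (S1) requires every efficient rate to lie strictly between zero and the bottleneck capacity of its route. This excludes every instance in which efficient routing leaves a route unused. In this paper, we determine how far (S1) can be extended by any mechanism that retains (P1), (P2), and (S2).

### A. Review of Related Literature

The surrogate mechanisms of [2] and [3] can have inefficient equilibria. Strong implementation in networks is studied in [1], [4], and [5], among others. The designs in [6] and [7] obtain uniqueness from contraction of best responses. Recently, Garjani, Shokri, and Kebriaei [8] proposed to obtain it from strong monotonicity, in a mechanism that grants every request and so does not satisfy (S2). Our Example 2 shows that a guarantee of this kind must exclude some boundary instances, even for smooth, strongly concave valuations.

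The closest earlier results concern what a mechanism must implement or reveal. Hurwicz [9] showed, under continuity and richness conditions, that efficient and individually rational Nash outcomes must include the Walrasian allocations. Hurwicz, Maskin, and Postlewaite [10] showed that feasibility calls for *constrained* Walrasian equilibria at the boundary; our competitive prices are of this kind. Nisan and Segal [11] and Segal [12] showed that verifying efficiency reveals supporting prices or budget sets. These results do not determine the number of equilibria at a given profile, because one message may serve many price vectors. We identify exactly when one message can serve them all.

Our lower bound combines Maskin's monotonicity condition [13] and the fooling-set argument used in [11] with a structural property of the price polytope. Our mechanism borrows three devices: prices quoted by other agents, with quadratic penalties [14]; proportional rationing [4]; and Segal's idea of using only the least informative prices [12]. Continuous and feasible implementation of constrained Walrasian allocations goes back to [15]. We are not aware of an earlier characterization of when uniqueness is attainable.

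### B. Contributions of the Paper

For mechanisms that satisfy (P1), (P2), and (S2) on the full valuation class of [1], we prove the following.

1. The least possible number of equilibria at a profile is one if the competitive prices form a product across agents. Otherwise it is the cardinality of the continuum.
2. One continuous mechanism attains this minimum at all profiles simultaneously, if each agent has one route or the capacities are generic. On some other networks, no mechanism does.
3. For generic capacities, uniqueness at all profiles is attainable if and only if no agent can fill a shared link by herself. Thus unused routes are not in themselves an obstacle.
4. If some agent can fill a shared link, no mechanism is contractive for all valuations. If the agents' feasible demands can conflict at all, no mechanism induces exact potential games for all valuations.

The last result gives a reason for the absence of potential-game mechanisms noted in [1, Sec. I-A]. We also find that the uniqueness theorem of [1] needs an additional hypothesis for agents with several routes (Example 3).

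### C. Organization of the Paper

Sections II and III give the model and the design problem. Section IV presents the lower bound and its converse. Sections V and VI specify and analyze our mechanism. Section VII treats dynamic stability, and Section VIII concludes. Proofs are in the Appendix.

## II. Model

There are $N\ge2$ agents and $L$ links with capacities $c_l>0$. Agent $i$ has $K_i\ge 1$ routes, each a nonempty set of links, and $P=\sum_iK_i$. For a vector in $\mathbb R^P$, the subscript $r$ denotes a route's coordinate, and $i$ or $j$ denotes an agent's block. In examples we list only the links that matter. Adding private links of ample capacity turns the listed sets into source–destination paths.

Let $a_l\in\{0,1\}^P$ indicate the routes through link $l$. Let $a_l^i$ be $a_l$ with the entries of all agents other than $i$ set to zero. A link is *shared* if at least two agents have routes through it. Agent $i$ *fills* link $l$ at $x$ if $a_l^i\cdot x=c_l$. Define

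$$X=\{x\ge0: a_l\cdot x\le c_l\ \ \forall l\},\qquad X_i=\{u:(u,0_{-i})\in X\},\qquad B=\prod_iX_i .$$

Thus $X_i$ contains the rates agent $i$ could receive if she were alone, and $X\subseteq B$. The interior of $B$ consists of the vectors $x>0$ with $a_l^i\cdot x<c_l$ for all $i,l$. For $p\in\mathbb R^P$, let

$$\sigma(p)=\max_{x\in X}p\cdot x,\qquad F(p)=\arg\max_{x\in X}p\cdot x .$$

*Assumption 1:* The set $\mathcal V_i$ of possible valuations of agent $i$ consists of all differentiable, strictly concave functions $V_i:\mathbb R_+^{K_i}\to\mathbb R$ that are strictly increasing in each rate and vanish at zero.

Let $\mathcal V=\prod_i\mathcal V_i$. An agent's utility is her valuation minus her payment. For $V\in\mathcal V$, the welfare $W(x)=\sum_iV_i(x_i)$ has a unique maximizer $x^*$ on $X$. We write $g=\nabla W(x^*)$. Then $g>0$ and $x^*\in F(g)$.

We call the capacities *generic* if, at every point of $X$, the normals of the active constraints are linearly independent. This holds outside finitely many hyperplanes of capacity vectors. Indeed, up to scale there are finitely many minimal dependencies $\sum_l\alpha_la_l=\sum_r\beta_re_r$, where the $e_r$ are unit vectors. Each has $\alpha\neq0$, and its constraints can be active together only if $\alpha\cdot c=0$.

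## III. Mechanism Design Problem

A mechanism consists of message sets $M_i$, an allocation function $y:\prod_iM_i\to\mathbb R_+^P$, and real payment functions $t_i$. It may depend on the network in any way. We impose no regularity and no bound on the size of the messages. Let $E(V)$ be the set of pure NE of the game with payoffs $V_i(y_i(m))-t_i(m)$.

The mechanism is *efficient* if it satisfies (P1) and (P2): for every $V\in\mathcal V$, the set $E(V)$ is nonempty and $y(m)=x^*$ for all $m\in E(V)$. It is *feasible* if it satisfies (S2): $y(m)\in X$ for all $m$. Our problem is to minimize $|E(V)|$ over efficient, feasible mechanisms.

*Definition 1:* A vector $p\in\mathbb R_+^P$ is a *competitive price* for $V$ if

- (C1) $x^*\in F(p)$, and
- (C2) for each $i$, $x_i^*$ maximizes $V_i(u)-p_i\cdot u$ over $X_i$.

We denote the set of these prices by $\Pi(V)$. We call it a *product* if it equals the Cartesian product of its projections onto the agents' blocks.

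By concavity, (C2) is equivalent to

$$(g_i-p_i)\cdot(u-x_i^*)\le0\qquad\forall u\in X_i,\ \forall i. \tag{1}$$

Hence $\Pi(V)$ is a polyhedron containing $g$. It is bounded, since (C1) and (1) with $u=0$ give $p_r\min_lc_l\le\sigma(p)=p\cdot x^*\le g\cdot x^*$.

## IV. The Least Number of Equilibria

We start from two standard facts.

*Lemma 1:* Consider any mechanism.

(a) If $m\in E(V)\cap E(V')$, then $m\in E(V_i,V'_{-i})$ for every $i$.

(b) Let $m\in E(V')$. Suppose that, for each $i$, $y_i(m)$ minimizes $V_i'-V_i$ over the range of $y_i$. Then $m\in E(V)$.

We use part (b) to attach an equilibrium at $V$ to each positive competitive price. Part (a) limits which prices can share an equilibrium. The main step is to show that if $\Pi(V)$ is not a product, it contains a segment on which no two prices can share one.

*Theorem 1 (Dichotomy):* Fix any network and any $V\in\mathcal V$.

(a) If $\Pi(V)$ is not a product, every efficient, feasible mechanism has at least a continuum of NE at $V$. If $N=2$, a continuum of them can be chosen so that no two are interchangeable: for distinct $m,m'$, at least one of $(m_1,m_2')$ and $(m_1',m_2)$ is not a NE.

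(b) If $\Pi(V)$ is a product, some efficient, feasible mechanism with zero equilibrium payments has exactly one NE at $V$.

*Example 1:* Two agents share one link of capacity 1, with $V_1(x)=4\ln(1+x)$ and $V_2(x)=\ln(1+x)$. Then $x^*=(1,0)$, and $\Pi(V)$ is the triangle $1\le p_2\le p_1\le2$. A continuum of equilibria is unavoidable.

*Example 2:* With two links, the conclusion can hold even without (S2). Take the network of [1, Fig. 1]: agents 1 and 2 each use one of two unit-capacity links, and agent 3 uses both. Let $V_1=V_2=\ln(1+x)$ and $V_3=6\ln(1+x)$. For $s\in[1,2]$, put

$$V^s=\big(V_1+(s-1)x,\ \ V_2+(2-s)x,\ \ V_3\big).$$

The allocation $(0,0,1)$ is efficient for $V$. It is also efficient for $V^s$, whose gradient there is $(s,3-s,3)$. Since rates are nonnegative, Lemma 1(b) gives $E(V^s)\subseteq E(V)$ in every efficient mechanism. For $s>s'$, the allocation is inefficient for $(V_1^s,V^{s'}_{-1})$, because $s+3-s'>3$. By Lemma 1(a), the nonempty sets $E(V^s)$ are pairwise disjoint.

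*Example 3:* For $i=1,2$, agent $i$ has two routes. Both pass through her private link of capacity 1 and through a link $l_i$ of capacity 2. Agent 3 has one route, through $l_1$ and $l_2$. Each valuation is the sum of $\ln(1+x_r)$ over the agent's routes. Then $x^*=(\frac12,\frac12;\frac12,\frac12;1)$.

The prices $(0,0;\frac12,\frac12;\frac12)$ and $(\frac12,\frac12;0,0;\frac12)$ are competitive, whereas $(0,0;0,0;\frac12)$ violates (C1). So Theorem 1(a) applies, although every rate lies strictly between zero and its bottleneck capacity. Consequently, [1, Theorem 5] needs a further hypothesis, such as that no agent fills a link at $x^*$. The multipliers of these constraints are omitted in [1, eq. (50)]. For single-route agents, this hypothesis follows from the one stated there.

The obstruction is robust to perturbations of the valuations.

*Theorem 2 (Open set):* Suppose that some agent fills a shared link at some point of $X$. Then there are a point $\bar x\in X$ and a nonempty open set $G$ of positive vectors such that $\Pi(V)$ is not a product whenever $\nabla W(\bar x)\in G$.

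Every positive vector is the gradient at $\bar x$ of some profile in $\mathcal V$, for example a weighted sum of the functions $\ln(1+x_r)$.

## V. Specification of the Mechanism

The mechanism behind Theorem 1(b) is discontinuous and is tailored to one profile. We now present the *restricted-price* (RP) mechanism, which is continuous and depends only on the network.

### A. Idea Behind the Mechanism

Some of the freedom in $\Pi(V)$ serves no purpose. A price need not enforce nonnegativity of a rate, or stop an agent from overloading a link by herself, because demands can be confined to $X_i$ from the start. We remove this freedom by allowing only the prices in

$$\mathcal A=\{p\in\mathbb R^P: F(p)\cap\operatorname{int}B\ne\emptyset\}.$$

By linear programming duality, $p\in\mathcal A$ if and only if $p=\sum_l\lambda_la_l$ for some $\lambda\ge0$ supported on links that one point of $X\cap\operatorname{int}B$ saturates together. All such links are shared. Thus $\mathcal A$ is a finite union of polyhedral cones in $\mathbb R_+^P$, each of dimension at most $L$. The next lemma shows that enough prices remain.

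*Lemma 2:* There is a continuous map $\rho:\mathbb R^P\to\mathcal A$ such that every $x\in F(p)$ belongs to $F(\rho(p))$ and maximizes $z\mapsto(p-\rho(p))\cdot z$ over $B$.

The set $\mathcal A$ need not be convex. We will nevertheless show that, if the demands are infeasible, some agent gains by changing her message.

### B. Formal Description of the RP Mechanism

Agents' indices are read cyclically.

*1) Messages:* Agent $i$ announces

$$m_i=(d_i,\ \theta_i,\ \hat d_{i+1},\ q^i)\in X_i\times[0,1]\times X_{i+1}\times\mathcal A .$$

The components are her demand, a claim to priority, her estimate of the next agent's demand, and a price vector.

*2) Allocation:* Each priority claim scales down the other agents' demands. Any remaining overload is rationed proportionally:

$$v_i=d_i\prod_{j\ne i}(1-\theta_j),\qquad y(m)=\frac{v}{\max\{1,\ \max_l a_l\cdot v/c_l\}} . \tag{2}$$

*3) Payments:* Agent $i$ pays

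$$\begin{aligned}t_i(m)={}&q_i^{i-1}\cdot\big(y_i(m)-\hat d_i\big)+\theta_i^2+\|\hat d_{i+1}-d_{i+1}\|^2\\&+\|q^i-q^{i-1}\|^2+\big[\sigma(q^i)-q^i\cdot(\hat d_i,d_{-i})\big].\end{aligned}\tag{3}$$

The first term charges her, at her predecessor's prices, for exceeding her predecessor's estimate. The bracket rewards her for pricing excess demand. It uses $\hat d_i$ in place of $d_i$, so that it does not distort her own demand.

## VI. Properties of the RP Mechanism

The functions (2) and (3) are continuous, and $y(m)\in X$ for all $m$. We first identify the equilibria and then compare their number with the lower bound.

*Theorem 3 (Equilibria):* For every network and every $V\in\mathcal V$, the NE of the RP mechanism are exactly the profiles

$$d=\hat d=x^*,\qquad\theta=0,\qquad q^1=\dots=q^N\in\Pi(V)\cap\mathcal A. \tag{4}$$

At least one exists. At each, the allocation is $x^*$ and every payment is zero. Hence the mechanism satisfies (P1)–(P4) and (S2).

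In particular, the NE is unique if $x^*\in\operatorname{int}B$, since then $\Pi(V)=\{g\}$.

For generic capacities, the boundary cases have an explicit description. There are unique multipliers $\lambda^*,\beta^*\ge0$, supported on the constraints active at $x^*$, with

$$g=\sum_l\lambda_l^*a_l-\sum_r\beta_r^*e_r. \tag{5}$$

Call a shared link $l$ *strictly monopolized* if one agent fills it at $x^*$, $\lambda_l^*>0$, and $\beta_r^*>0$ for every route $r$ of another agent through $l$.

*Theorem 4 (Optimal uniqueness):* Suppose that each agent has one route, or that the capacities are generic. For every $V\in\mathcal V$, the RP mechanism has a unique NE if and only if $\Pi(V)$ is a product. For generic capacities, this holds if and only if no link is strictly monopolized.

By (4), the RP mechanism never has more than a continuum of NE. On these networks, it therefore minimizes $|E(V)|$ for all $V$ at once. Theorems 1, 2, and 4 also give the following criterion.

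*Corollary 1:* On a network with generic capacities, an efficient, feasible mechanism with a unique NE at every $V\in\mathcal V$ exists if and only if no agent can fill a shared link by herself.

The restriction on the network in Theorem 4 cannot be removed by choosing a different mechanism.

*Theorem 5 (No simultaneous optimum in general):* There are a multipath network and a family of profiles in $\mathcal V$ with the following properties. The set $\Pi(V)$ is a product for every member of the family. Yet every efficient mechanism has infinitely many NE at some member.

## VII. Dynamic Stability

A game has at most one NE if its best-response map is a contraction, if it is diagonally strictly concave [16], or if iterated strict dominance leaves one profile. Theorems 1 and 2 therefore imply the following.

*Corollary 2:* If some agent can fill a shared link, no efficient, feasible mechanism has any of these three properties for all $V\in\mathcal V$.

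This covers every network that has a shared link and satisfies [1, Assumption 2], under which each link carries a one-link route.

Potential games may have many equilibria, so they require a separate argument. Recall that an *exact potential* is a function whose change under any unilateral deviation equals the deviator's change in payoff [17].

*Theorem 6 (No potential):* If $X\ne B$, no efficient, feasible mechanism induces an exact potential game for every $V\in\mathcal V$.

These results leave room for convergence under a prescribed process. For the RP mechanism we use Douglas–Rachford splitting [18]. The manager stores a vector $s\in\mathbb R^P$, initialized arbitrarily, and each round has three steps.

1. He computes the Euclidean projection $x$ of $s$ onto $X$, sets $p=s-x$, and broadcasts $x$, $p$, and $\rho(p)$.
2. Agent $i$ computes $d_i=\arg\max_{u\in X_i}\{V_i(u)-p_i\cdot u-\frac12\|u-x_i\|^2\}$ and announces $(d_i,0,x_{i+1},\rho(p))$.
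3. He replaces $s$ by $s+d-x$.

*Theorem 7:* For every network and every $V\in\mathcal V$, the messages of this process converge to a NE of the RP mechanism. The allocations converge to $x^*$ and the payments to zero.

As in [1], the agents are assumed to follow the process. It differs from the process in [1, Sec. VI] in keeping a state outside the messages. It needs neither Assumption 2 nor Assumption 3 of [1].

## VIII. Conclusion

Among efficient, feasible mechanisms, uniqueness at a profile is attainable exactly when its competitive prices form a product. Otherwise a continuum of equilibria is unavoidable. The RP mechanism attains this limit at all profiles on single-route networks and on networks with generic capacities.

The lower bound counts message profiles, as (S1) does. It does not force different outcomes, since all equilibria in (4) have the same one. It also relies on exact efficiency, and we make no claim about approximately efficient mechanisms.

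## Appendix

### A. Proof of Lemma 1

Whether $m_i$ is a best response to $m_{-i}$ depends on the valuations only through $V_i$. This proves (a). For (b), any deviation that gives agent $i$ the rates $u$ satisfies

$$V_i(u)-V_i(y_i(m))\le V_i'(u)-V_i'(y_i(m)).$$

So a deviation that is unprofitable under $V_i'$ is unprofitable under $V_i$. ■

### B. Proof of Theorem 1(a)

Write $\Pi=\Pi(V)$, and let $\Pi_i$ be its projection onto block $i$.

*Step 1: The affine hull of $\Pi$ is a product.* Let $p\in\Pi$. For $x\in X$, (C1) and (1) give

$$(p_i,g_{-i})\cdot(x-x^*)=p\cdot(x-x^*)+\sum_{j\ne i}(g_j-p_j)\cdot(x_j-x_j^*)\le0 .$$

The vector $(p_i,g_{-i})$ also satisfies (1), so it lies in $\Pi$. Thus $\Pi$ contains $\Pi_i\times\{g_{-i}\}$ for every $i$. It also contains $g$ and is contained in $\prod_i\Pi_i$. Its affine hull is therefore $A=\prod_i\operatorname{aff}\Pi_i$.

*Step 2: Some facet couples the agents.* Call a facet of $\Pi$ *individual* if its affine hull has the form $\{p\in A:b\cdot p_i=\gamma\}$ for one agent $i$. Within $A$, the polytope $\Pi$ is the intersection of its facet half-spaces. If all facets were individual, $\Pi$ would be a product. So some facet $\Phi$ is not individual.

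Any linear function of a single block that is constant on $\Phi$ is constant on $A$. Otherwise its level set in $A$ would be $\operatorname{aff}\Phi$. This has two consequences.

First, every point in the relative interior of $\Phi$ is strictly positive. If a coordinate vanished at such a point, it would vanish on $\Phi$, and hence on $A$. But $A$ contains $g>0$.

Second, $\Phi$ is cut out by one of the inequalities defining $\Pi$, and this inequality cannot be a single-block inequality $p_r\ge0$ or (1). So it comes from (C1). That is, there is $z=x'-x^*$, with $x'$ a vertex of $X$, such that $p\cdot z$ vanishes on $\Phi$ and is not constant on $A$. For some agent $i$, the function $p_i\cdot z_i$ is then not constant on $A$, and hence not constant on $\Phi$.

We can thus choose a nondegenerate segment $\Sigma\subset\Pi$ of strictly positive prices on which $p\cdot z=0$ and $p\mapsto p_i\cdot z_i$ is injective.

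*Step 3: Each $p\in\Sigma$ yields an equilibrium at $V$.* Choose $\eta\in(0,1]$ with $\eta g\le p$, and define

$$V_j^p(u)=\eta V_j(u)+(p_j-\eta g_j)\cdot u .$$

Then $V^p\in\mathcal V$ and its gradient at $x^*$ is $p$. By (C1), its efficient allocation is $x^*$. Moreover,

$$V_j^p(u)-V_j(u)=(p_j-g_j)\cdot u+(1-\eta)\big(g_j\cdot u-V_j(u)\big).$$

Both terms are minimized over $X_j$ at $x_j^*$, the first by (1) and the second by concavity. By feasibility, the range of $y_j$ lies in $X_j$. Efficiency and Lemma 1(b) now give $\emptyset\ne E(V^p)\subseteq E(V)$.

*Step 4: These equilibria are distinct.* Let $p,p'\in\Sigma$ with $p_i\cdot z_i>p_i'\cdot z_i$. Then

$$(p_i,p'_{-i})\cdot z>p'\cdot z=0,$$

so $x^*$ is inefficient for $(V_i^p,V_{-i}^{p'})$. By Lemma 1(a), $E(V^p)$ and $E(V^{p'})$ are disjoint. Hence $E(V)$ has at least the cardinality of $\Sigma$.

Finally, let $N=2$ and let $j$ be the other agent. Take $m\in E(V^p)$ and $m'\in E(V^{p'})$, and suppose that $(m_i',m_j)\in E(V)$. Under $V_i$, both $m_i$ and $m_i'$ are best responses to $m_j$. Both give agent $i$ the rates $x_i^*$, so they give her the same payment. Thus $m_i'$ is also a best response to $m_j$ under $V_i^p$. Symmetrically, $m_j$ is a best response to $m_i'$ under $V_j^{p'}$. So $(m_i',m_j)$ is an inefficient NE at $(V_i^p,V_j^{p'})$, a contradiction. ■

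### C. Proof of Theorem 1(b)

We use a challenge game in the style of [13]. A *certificate* is one of the following pairs:

- the pair $(x^*,\Pi(V))$;
- a pair $(x,\{p\})$ with $p\ge0$ and $x\in F(p)$, unless both $x=x^*$ and $p\in\Pi(V)$.

In each certificate $(x,Q)$, the set $Q=\prod_iQ_i$ is a compact product. Define the tariffs

$$\varphi_i(u)=\max_{p_i\in Q_i}p_i\cdot(u-x_i).$$

Say that $V'\in\mathcal V$ *accepts* $(x,Q)$ if $x_i$ maximizes $V_i'-\varphi_i$ over $X_i$ for every $i$. In that case, for all $x'\in X$,

$$\sum_i\big[V_i'(x_i')-V_i'(x_i)\big]\le\sum_i\varphi_i(x_i')=\max_{p\in Q}p\cdot(x'-x)\le0 ,$$

where the equality uses the product structure. So $x$ is efficient for $V'$.

Every $V'$ accepts some certificate. Let $x'$ be its efficient allocation and $g'$ its gradient there. If $(x',\{g'\})$ is a certificate, $V'$ accepts it. Otherwise $x'=x^*$ and $g'\in\Pi(V)$. Then $V'$ accepts $(x^*,\Pi(V))$, because $\varphi_i(u)\ge g_i'\cdot(u-x_i^*)$ with equality at $x_i^*$. The profile $V$ itself accepts only this last certificate, since the pairs $(x,\{p\})$ it would accept were excluded.

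Each agent announces either a certificate or a *challenge* $(u,k)\in X_i\times\{1,2,\dots\}$. The outcome is as follows.

1. If all agents announce the same certificate $(x,Q)$, the allocation is $x$ and nobody pays.
2. If agent $i$ challenges and all the others announce the same certificate, she receives $u$ and pays $\varphi_i(u)+1/k$. The others receive and pay nothing.
3. In all other cases, nobody receives any rate. A challenger pays $1/k$, and any other agent pays 2.

The mechanism is feasible. No profile with a challenger is a NE, because she gains by increasing $k$. If there is no challenger and the certificates differ, each agent has utility $-2$. The challenge $(0,1)$ gives her at least $-1$, since $\varphi_i(0)\le0$.

At a unanimous profile, switching to another certificate is unprofitable. Some challenge is profitable exactly when the certificate is not accepted. So at every valuation profile the NE correspond one-to-one to the accepted certificates, which proves the claim. ■

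### D. Proof of Theorem 2

Suppose that agent $i$ can fill the shared link $l$. Put $n=a_l^i$ and $\nu=a_l-n$, so that $\nu\ge0$ and $\nu\ne0$. The set $\{x\in X:n\cdot x=c_l\}$ is a nonempty face of $X$. Let $\bar x$ be a vertex of this face that maximizes the total rate on it. Then $\nu\cdot\bar x=0$.

Every route crosses a saturated link at $\bar x$, since otherwise its rate could be raised within the face. The sum of the normals of the saturated links is therefore a positive vector in the normal cone of $X$ at $\bar x$. This cone has nonempty interior, because $\bar x$ is a vertex. So it contains a nonempty, bounded, open set $G_0$ of positive vectors.

Choose $S$ with $S\min_kc_k>\sup_{b\in G_0}b\cdot\bar x$, and let $G=G_0+Sn$. Suppose that $\nabla W(\bar x)=b+Sn$ with $b\in G_0$. The vectors $b$, $n$, and $a_l$ all lie in the normal cone. Hence $x^*=\bar x$, and both $b$ and $b+Sa_l$ satisfy (C1). They also satisfy (1), because $\bar x$ maximizes both $n\cdot x$ and $-\nu\cdot x$ over $B$.

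Taking block $i$ from $b$ and the other blocks from $b+Sa_l$ gives $b+S\nu$. This vector violates (C1), since

$$\sigma(b+S\nu)\ge S\min_kc_k>b\cdot\bar x=(b+S\nu)\cdot\bar x .\qquad ■$$

### E. Proof of Lemma 2

We use two facts about linear programs. First, the optimal set is Lipschitz continuous, in the Hausdorff metric, as a function of the right-hand side, wherever it is nonempty [19]. Second, if an inequality is tight at every primal optimum, then some dual optimum gives it a positive multiplier [20].

List the inequalities defining $B$, namely $-x_r\le0$ and $a_l^i\cdot x\le c_l$, as $n_k\cdot x\le b_k$ for $k=1,\dots,K$. Describe $X$ by these inequalities together with the link constraints. The dual optimal set for maximizing $p\cdot x$ over $X$ is

$$D(p)=\arg\min\Big\{b\cdot\mu+c\cdot\lambda:\ \sum_k\mu_kn_k+\sum_l\lambda_la_l=p,\ \ \mu,\lambda\ge0\Big\}.$$

It is nonempty. It is also bounded, because a small positive vector satisfies all the primal inequalities strictly. By the first fact, $\tau_k(p)=\max\{\mu_k:(\mu,\lambda)\in D(p)\}$ is continuous. Define

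$$\rho_k(p)=p-\tau_k(p)n_k,\qquad\rho=\rho_K\circ\dots\circ\rho_1 .$$

Let $x\in F(p)$, and take a dual optimum that attains $\tau_k(p)$. By complementary slackness, $x$ maximizes $z\mapsto\tau_k(p)\,n_k\cdot z$ over $B$. Setting $\mu_k$ to zero leaves multipliers that certify $x\in F(\rho_k(p))$. So $F(p)\subseteq F(\rho_k(p))$.

We claim that $F(\rho_k(p))$ contains a point at which the $k$th inequality is strict. Otherwise, by the second fact, some element of $D(\rho_k(p))$ has $\mu_k>0$. Adding $\tau_k(p)$ to that entry gives multipliers for $p$ that are complementary to $x$. They belong to $D(p)$ and have $\mu_k>\tau_k(p)$, a contradiction.

The optimal face only grows along the composition. Hence $F(\rho(p))$ contains $x$ and, for each $k$, a point at which the $k$th inequality is strict. The average of these $K$ points lies in $\operatorname{int}B$, so $\rho(p)\in\mathcal A$. Finally, $p-\rho(p)$ is a sum of $K$ linear functions, each of which $x$ maximizes over $B$. ■

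### F. Proof of Theorem 3

Let $m$ be a NE. The estimate $\hat d_{i+1}$ enters agent $i$'s payoff only through its quadratic penalty, so $\hat d=d$.

*Prices agree.* Put $h(q)=\sigma(q)-q\cdot d$. By (3), $q^i$ minimizes $h(q)+\|q-q^{i-1}\|^2$ over $\mathcal A$. In particular,

$$h(q^i)+\|q^i-q^{i-1}\|^2\le h(q^{i-1}).$$

Summing over $i$ shows that all $q^i$ equal one vector $q$. Therefore,

$$h(q')+\|q'-q\|^2\ge h(q)\qquad\forall q'\in\mathcal A. \tag{6}$$

The set $\mathcal A$ is a cone and $h$ is positively homogeneous. Taking $q'=(1\pm\epsilon)q$ and letting $\epsilon\downarrow0$ gives $h(q)=0$.

*Demands are feasible.* Suppose that $d\notin X$. Choose $x^\circ\in F(q)\cap\operatorname{int}B$, and let $\bar x$ be the last point of $X$ on the segment from $x^\circ$ to $d$. Since $d\in B$ and $\bar x\ne d$, we have $\bar x\in\operatorname{int}B$. Since $q\cdot d=\sigma(q)=q\cdot x^\circ$, we also have $\bar x\in F(q)$.

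The segment leaves $X$ at $\bar x$, so some link $l$ satisfies $a_l\cdot\bar x=c_l<a_l\cdot d$. For $\epsilon>0$, it follows that $\bar x\in F(q+\epsilon a_l)$. Hence $q+\epsilon a_l\in\mathcal A$ and

$$h(q+\epsilon a_l)=\epsilon(c_l-a_l\cdot d).$$

For small $\epsilon$, this contradicts (6). So $d\in X$, and $h(q)=0$ means that $d\in F(q)$.

*No priority is claimed.* Since $d\in X$, (2) gives $y=v$ for every value of $\theta$. Then $y_i$ does not depend on $\theta_i$, so $\theta_i=0$. Thus $y=d$.

*Demands are optimal.* Fix $u\in X_i$ and $\epsilon\in(0,1)$. Let agent $i$ demand $(1-\epsilon)d_i+\epsilon u$ with $\theta_i=\epsilon$. Then $v=(1-\epsilon)d+\epsilon(u,0_{-i})\in X$, so she receives her new demand. By concavity, her gain is at least

$$\epsilon\big[V_i(u)-V_i(d_i)-q_i\cdot(u-d_i)\big]-\epsilon^2 .$$

Letting $\epsilon\downarrow0$ shows that $d_i$ maximizes $V_i(u)-q_i\cdot u$ over $X_i$. Consequently, $W(x)-W(d)\le q\cdot(x-d)\le0$ for all $x\in X$. So $d=x^*$ and $q\in\Pi(V)$, which is (4).

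Conversely, at a profile (4) with common price $q$, agent $i$ pays zero and has utility $V_i(x_i^*)\ge0$. After any deviation of hers, the quadratic penalties are nonnegative. So is the bracket in (3), because $(\hat d_i,d_{-i})=x^*\in X$ is unchanged. Her utility is thus at most $V_i(y_i)-q_i\cdot(y_i-x_i^*)$, which is at most $V_i(x_i^*)$ by (C2). The profile is a NE.

Finally, Lemma 2 with $p=g$ shows that $\rho(g)$ satisfies (C1) and (1). So $\Pi(V)\cap\mathcal A$ is nonempty. ■

### G. Proof of Theorem 4

If the NE is unique, $\Pi(V)$ is a product by Theorems 1(a) and 3. We prove the remaining implications.

*Single-route agents.* Suppose that $\Pi(V)$ is a product, and let $p,p'\in\Pi(V)\cap\mathcal A$. Choose $x^\circ\in F(p)\cap\operatorname{int}B$. Then $p\cdot(x^\circ-x^*)=0$. Since $(p_i',p_{-i})$ satisfies (C1),

$$(p_i'-p_i)(x_i^\circ-x_i^*)\le0 .$$

If $x_i^*$ is the left endpoint of the interval $X_i$, this gives $p_i'\le p_i$. If it is the right endpoint, it gives $p_i'\ge p_i$. In both cases, exchanging $p$ and $p'$ yields $p_i=p_i'$. If $x_i^*$ is interior, (1) gives $p_i=g_i=p_i'$. So $p=p'$, and the NE is unique.

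*Generic capacities.* For a link $l$ filled at $x^*$, let $i(l)$ be the agent who fills it. Let $R_l$ be the set of the other agents' routes through it. These routes have rate zero, and

$$a_l^{i(l)}=a_l-\sum_{r\in R_l}e_r. \tag{7}$$

Suppose first that $l$ is strictly monopolized, and write $i=i(l)$. Put

$$p^\epsilon=g+\sum_{r\in R_l}\beta_r^*e_r-\epsilon a_l .$$

For small $\epsilon\ge0$, this vector is positive. By (5), it is a nonnegative combination of the active normals, so it satisfies (C1). It also satisfies (1), because

$$g-p^\epsilon=\epsilon a_l^i-\sum_{r\in R_l}(\beta_r^*-\epsilon)e_r .$$

For small $\epsilon>0$, consider

$$(p_i^\epsilon,p_{-i}^0)=p^\epsilon+\epsilon\sum_{r\in R_l}e_r .$$

The unique expansion of this vector in the active normals has the coefficient $-\epsilon$ on $-e_r$ for each $r\in R_l$, and $R_l\neq\emptyset$. It therefore violates (C1), and $\Pi(V)$ is not a product.

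Suppose next that no link is strictly monopolized, and let $p\in\Pi(V)\cap\mathcal A$. Write $p=\sum_l\lambda_la_l$, with $\lambda\ge0$ supported on shared links saturated by one point of $X\cap\operatorname{int}B$. Then $p\cdot x^*=\sigma(p)=\lambda\cdot c$, so these links are also saturated at $x^*$. By (1), $g-p$ lies in the normal cone of $B$ at $x^*$:

$$g-p=\sum_{l\text{ filled}}\mu_la_l^{i(l)}-\sum_{r:\,x_r^*=0}\nu_re_r,\qquad\mu,\nu\ge0 .$$

Set $\mu_l=0$ for the other links, substitute (7), and compare with (5). Uniqueness of the expansion gives $\lambda^*=\lambda+\mu$, and $\beta_r^*\ge\mu_l$ for $r\in R_l$. A shared link with $\mu_l>0$ would thus be strictly monopolized. So $\lambda_l=\lambda_l^*$ on every shared link. This determines $p$, and the NE is unique. ■

### H. Proof of Theorem 5

Take links $1,\dots,5$ with capacities $4,2,4,2,2$. Agent 1 has the routes $\{1\}$ and $\{2\}$, and agent 2 has the routes $\{3\}$ and $\{4\}$. There are six further agents with one route each: two on $\{1,2\}$, two on $\{3,4\}$, and two on $\{1,3,5\}$. Let $\bar x$ give rate 1 to these six agents and zero to agents 1 and 2. It saturates every link.

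For $\pi\in\mathbb R_+^4$, let $p(\pi)$ assign the price $\pi_l$ to route $\{l\}$ and the price 1 to the other six routes. By duality, $\bar x\in F(p(\pi))$ if and only if some $\lambda\ge0$ satisfies $\lambda_l\ge\pi_l$ for $l\le4$ and

$$\lambda_1+\lambda_2=\lambda_3+\lambda_4=\lambda_1+\lambda_3+\lambda_5=1.$$

This is equivalent to

$$\pi_1+\pi_2\le1,\qquad\pi_3+\pi_4\le1,\qquad\pi_1+\pi_3\le1. \tag{8}$$

For $\pi\ge\frac18$, let $V^\pi\in\mathcal V$ be the separable profile in which route $r$ contributes

$$\big(p_r(\pi)-\tfrac18\big)x_r+\tfrac18(1+\bar x_r)\ln(1+x_r).$$

Its gradient at $\bar x$ is $p(\pi)$. So $\bar x$ is efficient for $V^\pi$ exactly when (8) holds. If $\pi\le\pi'$ both satisfy (8), Lemma 1(b) gives

$$E(V^{\pi'})\subseteq E(V^\pi). \tag{9}$$

The family consists of the profiles $V^{\pi(s)}$, where $\pi(s)=(\frac18,1-s,\frac18,s)$ and $\frac14<s<\frac34$. Each of the six single-route agents has a rate interior to $X_i=[0,2]$, so her competitive price is 1. Hence $\Pi(V^{\pi(s)})$ consists of the vectors $p(\pi)$ for which $\pi\ge\pi(s)$ and (8) holds. The first two inequalities in (8) then imply $\pi_1\le s$ and $\pi_3\le1-s$. The third is therefore redundant, and the set is a product.

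Suppose that an efficient mechanism has finitely many NE at every member of the family. For integers $k\ge8$, put

$$\pi(s,k)=\big(s-\tfrac1k,\ \ 1-s+\tfrac1k,\ \ 1-s-\tfrac1k,\ \ s+\tfrac1k\big).$$

This vector satisfies (8), and it dominates $\pi(s')$ whenever $|s-s'|\le1/k$. By (9) and finiteness, some profile $m(s)$ belongs to $E(V^{\pi(s,k)})$ for infinitely many $k$. By (9) again, $m(s)\in E(V^{\pi(s')})$ for some rational $s'\in(\frac14,\frac34)$. So $m(\cdot)$ takes only countably many values, and $m(s)=m(\tilde s)$ for some $s>\tilde s$.

Choose corresponding indices $k,\tilde k$ with $1/k+1/\tilde k<s-\tilde s$. Give agent 1 her valuation from $V^{\pi(s,k)}$, and give the others theirs from $V^{\pi(\tilde s,\tilde k)}$. By Lemma 1(a), $m(s)$ is a NE at this profile, and its allocation is $\bar x$. But here $\pi_1+\pi_3>1$, so $\bar x$ is inefficient. This is a contradiction. ■

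### I. Proof of Theorem 6

Suppose that such a mechanism exists. Fix $i\ne j$, two messages $\alpha,\alpha'$ of agent $i$, two messages $\beta,\beta'$ of agent $j$, and the remaining messages. Write

$$\Delta f=f(\alpha,\beta)-f(\alpha',\beta)-f(\alpha,\beta')+f(\alpha',\beta').$$

In an exact potential game, the payoffs satisfy $\Delta U_i=\Delta U_j$, since both equal $\Delta$ of the potential. The right-hand side does not depend on $V_i$.

Let $\phi$ be smooth and compactly supported, with $\phi(0)=0$. For large $k$, both $k\sum_r\ln(1+u_r)$ and its sum with $\phi$ belong to $\mathcal V_i$. Hence $\Delta(\phi\circ y_i)=0$. Constants also have $\Delta=0$, so

$$\{y_i(\alpha,\beta),\,y_i(\alpha',\beta')\}=\{y_i(\alpha',\beta),\,y_i(\alpha,\beta')\}$$

as multisets. If $y_i(\alpha,\beta)\ne y_i(\alpha',\beta)$, it follows that neither value changes when $\beta$ is replaced by $\beta'$. Changing the other agents' messages one at a time shows that neither value depends on $m_{-i}$ at all.

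If $y_i(\cdot,m_{-i})$ is nonconstant for some $m_{-i}$, every $\alpha$ has such a partner $\alpha'$. Thus, for each agent, either $y_i$ depends only on $m_i$, or it does not depend on $m_i$. Let $S$ be the set of agents of the first kind. For $i\notin S$, the set $E(V)$ does not depend on $V_i$. By efficiency, neither does $x^*$.

Since $X\ne B$, some point of $B$ overloads a link $l$. Let $V_i$ be agent $i$'s load on $l$ plus $\eta\sum_r\ln(1+x_r)$, summed over her routes. Let $u_i$ be its unique maximizer on $X_i$. For small $\eta>0$, the vector $u=(u_i)_i$ overloads $l$, so $u\notin X$.

We use the following observation. Suppose that $(u_I,0_{-I})\in X$ for a set $I$ of agents. Multiply their valuations by $k$, and keep the others' valuations fixed. The efficient rates then satisfy

$$\sum_{i\in I}V_i(x_i^*)\ge\sum_{i\in I}V_i(u_i)-O(1/k),$$

so $x_I^*\to u_I$ as $k\to\infty$.

Taking $I=\{i\}$ shows that each $i\in S$ has messages that guarantee her rates arbitrarily close to $u_i$. These agents can send those messages together. The mechanism is feasible, and $X$ is closed and contains every nonnegative vector below one of its points. So $(u_S,0_{-S})\in X$.

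Now take $I=S$, and let $x^{(k)}$ be the resulting efficient allocation. Then $x_S^{(k)}\to u_S$. For $i\notin S$, scaling $V_i$ leaves $x^{(k)}$ unchanged, so the observation with $I=\{i\}$ gives $x_i^{(k)}=u_i$. Therefore $x^{(k)}\to u$ and $u\in X$, a contradiction. ■

### J. Proof of Theorem 7

Let $T_1,T_2$ be maximal monotone operators on $\mathbb R^P$ whose sum has a zero, and let $J_1,J_2$ be their resolvents. From any starting point, the iteration

$$s\leftarrow s+J_1(2J_2s-s)-J_2s$$

converges to a fixed point [18].

Our process is this iteration. The operator $T_2$ is the normal cone of $X$, and $T_1$ is the subdifferential of the function equal to $-W$ on $B$ and to $+\infty$ elsewhere. The sum has a zero, because $-g\in T_1(x^*)$ and $g\in T_2(x^*)$.

Hence $s$ converges, and by continuity so do $x$, $p$, $d$, and $\rho(p)$. In the limit, $d=x\in F(p)$, and each $x_i$ maximizes $V_i(u)-p_i\cdot u$ over $X_i$. So $x=x^*$.

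By Lemma 2, $x^*\in F(\rho(p))$, and $x_i^*$ maximizes $(p-\rho(p))_i\cdot u$ over $X_i$. Adding the two objectives gives (C2) for $\rho(p)$. The limiting messages therefore have the form (4). The outcomes converge because (2) and (3) are continuous. ■

## References

[1] F. Farhadi, S. J. Golestani, and D. Teneketzis, "A surrogate optimization-based mechanism for resource allocation and routing in networks with strategic agents," *IEEE Trans. Autom. Control*, vol. 64, no. 2, 2019.

[2] S. Yang and B. Hajek, "VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 6, 2007.

[3] R. Johari and J. N. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Oper. Res.*, vol. 57, no. 4, 2009.

[4] A. Sinha and A. Anastasopoulos, "Generalized proportional allocation mechanism design for unicast service on the Internet," arXiv:1401.1760, 2014.

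[5] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for network resource allocation problems," arXiv:1904.01222, 2019.

[6] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theoretical Econ.*, vol. 7, no. 3, 2012.

[7] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees," arXiv:1703.05641, 2017.

[8] S. Garjani, M. Shokri, and H. Kebriaei, "A systematic approach to mechanism design with stochastic dynamic stability," arXiv:2608.29130, 2026.

[9] L. Hurwicz, "On allocations attainable through Nash equilibria," *J. Econ. Theory*, vol. 21, 1979.

[10] L. Hurwicz, E. Maskin, and A. Postlewaite, "Feasible Nash implementation of social choice rules when the designer does not know endowments or production sets," in *The Economics of Informational Decentralization*, J. O. Ledyard, Ed. Kluwer, 1995.

[11] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Econ. Theory*, vol. 129, 2006.

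[12] I. Segal, "The communication requirements of social choice rules and supporting budget sets," *J. Econ. Theory*, vol. 136, 2007.

[13] E. Maskin, "Nash equilibrium and welfare optimality," *Rev. Econ. Stud.*, vol. 66, 1999.

[14] L. Hurwicz, "Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points," *Rev. Econ. Stud.*, vol. 46, 1979.

[15] A. Postlewaite and D. Wettstein, "Feasible and continuous implementation," *Rev. Econ. Stud.*, vol. 56, 1989.

[16] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[17] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[18] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[19] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM J. Control Optim.*, vol. 25, 1987.

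[20] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956.
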